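\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{array}

\newcommand{\wt}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter

\title{The Density of $\omega$-Regular Properties\\ from a Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Density of $\omega$-Regular Properties from a Second Moment}
\institute{}
\maketitle

\begin{abstract}
Finkbeiner and Torfah measure the size of a linear-time property by the
fraction of the lassos of length $n$ that satisfy it. Their main theorem says
that this fraction converges for every $\omega$-regular property, and that the
limit can be computed in polynomial time from an unambiguous parity automaton.
We give a short, elementary proof of both statements. The fraction is within
$O(1/n)$ of the probability that a uniformly random infinite word satisfies the
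property. Earlier proofs that this probability is computable in polynomial time
for unambiguous automata use Perron--Frobenius theory and construct a cut, or a
linear relaxation of one, to normalize an eigenvector. We need neither. We
obtain an explicit formula in which the normalizing constant is a second moment.
\end{abstract}

\section{Introduction}

How likely is a random lasso to satisfy a given specification? A lasso is a pair
$(u,v)$ of finite words that stands for the infinite word $uv^\omega$. Finkbeiner
and Torfah~\cite{FT17} study the fraction $r_\varphi(n)$ of the lassos of length
$n$ that satisfy a property $\varphi$, and call its limit $r^\infty_\varphi$ the
\emph{density} of $\varphi$. The limit may fail to exist. Their main result is
that it exists for all $\omega$-regular properties, and that it is computable in
polynomial time if the property is given by an unambiguous parity
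automaton~\cite[Sect.~3.2 and Theorem~7]{FT17}. This paper gives a new proof of
that result.

The difficulty lies in the step from deterministic to unambiguous automata.
Consider the automaton over $\{a,b\}$ with states $1,2,3$ of colors $1,1,2$,
initial state $3$, and
\begin{equation}\label{eq:example}
  \delta(3,a)=\delta(2,b)=\{2,3\},\qquad
  \delta(p,x)=\{1\}\ \text{ in all other cases.}
\end{equation}
State $3$ predicts that the next letter is $a$, state $2$ predicts $b$, and a
wrong prediction leads to the rejecting sink $1$. The automaton is complete and
unambiguous. It accepts the words that start with $a$ and contain infinitely many
$a$'s, a property of density $\frac12$. The procedure in~\cite{FT17} returns the
probability of reaching an accepting terminal strongly connected component, which
is $0$ here (and $1$ if the sink is deleted). So the argument given there does
not cover all unambiguous automata. The theorem is true nevertheless. Once the
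density is identified with the probability of $\varphi$ on a random infinite
word, the polynomial bound follows from the considerably more involved analysis
of Baier, Kiefer, Klein, M\"uller and Worrell~\cite{BKKMW}.

Our proof uses one fact about $\omega$-regular properties: there is a finite word
after whose occurrence the conditional probability of the property is $0$ or $1$.
A long random lasso is likely to contain this word in both of its parts, which
gives convergence with error $O(1/n)$ for each fixed property
(Theorem~\ref{thm:conv}). To compute the limit, we split accepting runs at the
highest state that they visit infinitely often. This leaves one unknown
probability $z$ for each such state. Conditioned on a prefix $w$, the probability
becomes $z\cdot H(w)$, where $H(w)$ is a matrix product that we can compute.
Because $zH(w)$ is $0$ or $1$ for most long $w$, its mean square tends to its
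mean $z$. If $z>0$, therefore,
\[
  z=\frac{1}{\lim_{n\to\infty}\E_n[H(w)^2]},
\]
where $\E_n$ is the average over all words of length $n$. The limit is found by
linear algebra on pairs of states (Theorem~\ref{thm:comp}).
Table~\ref{tab:compare} shows what this argument replaces.

\begin{table}[t]
\caption{Steps in computing the probability of acceptance of an unambiguous
automaton.}
\label{tab:compare}
\centering\small
\begin{tabular}{|l||>{\raggedright\arraybackslash}p{5.2cm}|>{\raggedright\arraybackslash}p{4cm}|}
\hline
 & Baier et al.~\cite{BKKMW} & This paper\\
\hline\hline
Acceptance & runs confined to a proper part of a recurrent component are
  negligible, by Perron--Frobenius theory
  & exact splitting of runs (Lemma~\ref{lem:split})\\
\hline
Positivity & components of spectral radius $1$ and their dominant eigenvectors
  & a divergent geometric series (Lemma~\ref{lem:moment})\\
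\hline
Normalization & cuts exist, they normalize, and one can be built in polynomial
  time & $0^2=0$ and $1^2=1$ (Lemma~\ref{lem:moment})\\
\hline
Result & an augmented linear system has a unique solution
  & an explicit sum (Theorem~\ref{thm:comp})\\
\hline
\end{tabular}
\end{table}

\paragraph{\bf Related work.}
For deterministic automata, the analysis by terminal components is
classical~\cite{CY95}. The closest work on unambiguous automata is that of Baier
et al.~\cite{BKKMW}, who also report an error in earlier polynomial-time
algorithms. They determine the acceptance probabilities within a component up to
a scalar, and fix the scalar with a \emph{cut}, a simultaneously reachable set of
states from which every finite word can be read inside the component. Kiefer and
Widdershoven~\cite{KW19} compute a linear relaxation of a cut instead. Their
algorithm is faster, and its correctness proof builds on the theory of cuts. Both
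papers treat arbitrary finite Markov chains, whereas densities involve only the
uniform measure. This restriction does not by itself remove any of the steps in
Table~\ref{tab:compare}; the introduction of~\cite{KW19} develops the
normalization problem for the uniform measure. Probabilistic model checking for
automata that read lassos is studied in~\cite{BKS26}.

Several of our ingredients are known, and we prove them in the form needed.
Lemma~\ref{lem:decide} is a finitary version of Staiger's link between measure
and words that contain every factor~\cite{Staiger98}; a construction like the
one in its proof appears in~\cite[Lemma~3]{Carton}. The decomposition into sets
$UX^\omega$ goes back to B\"uchi~\cite{Buchi62}, and ordering the states in order
to decompose paths to McNaughton and Yamada~\cite{MY60}. Our positivity argument
is the classical proof that every word is a factor of some message over a code of
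Kraft sum $1$~\cite[Ch.~2]{BPR}; see~\cite{ES25} for a related criterion for
positive measure. For the computation of limiting densities of finite words,
see~\cite{BGOS04}. The formula for $z$ is a limiting equality case of the
standard bound $\Pr[Y>0]\ge\E[Y]^2/\E[Y^2]$. To our knowledge, its use in place
of cuts is new.

\section{Preliminaries}

\paragraph{Properties and Lassos.}
Let $\Sigma$ be a finite nonempty alphabet. A \emph{linear-time property} is a
set $\varphi\subseteq\Sigma^\omega$. A \emph{lasso} of length $n$ is a pair
$(u,v)\in\Sigma^*\times\Sigma^+$ with $|uv|=n$. A word \emph{contains} $d$ if $d$
occurs in it as a block of consecutive letters, and \emph{avoids} $d$ otherwise.

\paragraph{Probabilities and Weights.}
We write $\mu$ for the measure on $\Sigma^\omega$ under which the letters are
independent and uniform, and $\E_n$ for the average over $w\in\Sigma^n$. For
measurable $\varphi$, put $\mu(\varphi\mid w)=\mu\{\sigma: w\sigma\in\varphi\}$.
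Then $\E_n[\mu(\varphi\mid w)]=\mu(\varphi)$ for all $n$. The \emph{weight} of a
set $W\subseteq\Sigma^*$ is $\wt W=\sum_{w\in W}|\Sigma|^{-|w|}\in[0,\infty]$. We
use the convention $0\cdot\infty=0$.

For a nonempty word $d$, let $\varepsilon_d(n)$ be the fraction of the words of
length $n$ that avoid $d$. Looking at disjoint blocks gives
$\varepsilon_d(n)\le(1-|\Sigma|^{-|d|})^{\lfloor n/|d|\rfloor}$. Hence almost
every infinite word contains $d$ infinitely often, and the set of all finite
words that avoid $d$ has finite weight
\[
  K_d=\sum_{n\ge0}\varepsilon_d(n)<\infty .
\]

\paragraph{Parity Automata.}
A parity automaton $\mathcal A=(Q,Q_0,\delta,c)$ consists of a finite set $Q$ of
states, initial states $Q_0\subseteq Q$, an explicitly listed transition function
$\delta:Q\times\Sigma\to2^Q$, and colors $c:Q\to\mathbb N$. A \emph{path} is a
sequence of consecutive transitions, and its \emph{label} is the word that it
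reads. An infinite path is \emph{accepting} if the largest color that it sees
infinitely often is even. A \emph{run} is an infinite path from $Q_0$, and
$\mathcal A$ recognizes the set of labels of its accepting runs. It is
\emph{unambiguous} if distinct accepting runs have distinct labels, and
\emph{complete} if no $\delta(p,a)$ is empty. A strongly connected component
(SCC) is \emph{terminal} if no transition leaves it.

The properties recognized by parity automata are the \emph{$\omega$-regular}
ones. We use the standard fact that each of them is recognized by a complete
deterministic parity automaton, that is, one in which $Q_0$ and all $\delta(p,a)$
are singletons~\cite{McN66,Pit07}. In particular, they are measurable. Our
polynomial-time algorithm never constructs this automaton.

\section{The Density of Linear-time Properties}

\begin{definition}[Density~\cite{FT17}]
The density function of a property $\varphi$ is
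\[
  r_\varphi(n)=\frac{|\{(u,v)\in\Sigma^*\times\Sigma^+ :
     |uv|=n,\ uv^\omega\in\varphi\}|}{n\,|\Sigma|^n}\qquad(n\ge1).
\]
Its limit, if there is one, is the density $r^\infty_\varphi$.
\end{definition}

\subsection{Asymptotic Density}

Both halves of the main theorem rest on the following lemma.

\begin{lemma}\label{lem:decide}
Every $\omega$-regular property $\varphi$ has a \emph{deciding word}: a nonempty
word $d$ such that, whenever $\sigma\in\Sigma^\omega$ contains $d$ infinitely
often and $w$ is a prefix of $\sigma$ that contains $d$,
\[
  \mu(\varphi\mid w)=
  \begin{cases}1&\text{if }\sigma\in\varphi,\\0&\text{otherwise.}\end{cases}
\]
In particular, $\mu(\varphi\mid w)\in\{0,1\}$ for every $w$ that contains $d$.
\end{lemma}
\begin{proof}
Take a complete deterministic parity automaton for $\varphi$ with states
$s_1,\dots,s_k$. Say that a word \emph{sweeps} from $s$ if its path from $s$
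visits all states of some terminal SCC. From every state some word sweeps. Let
$d_0$ be a letter, and let $d_i=d_{i-1}y_i$, where $y_i$ sweeps from the state to
which $d_{i-1}$ leads from $s_i$. Then $d=d_k$ sweeps from every state.

Since $w$ contains $d$, it leads from the initial state into a terminal SCC $S$,
and every later occurrence of $d$ makes the run visit all of $S$. So all
extensions of $w$ that contain $d$ infinitely often visit exactly the states of
$S$ infinitely often, and they are all accepted or all rejected. They include
$\sigma$ and almost every extension of $w$. For the last claim take
$\sigma=wd^\omega$. \qed
\end{proof}

\begin{theorem}\label{thm:conv}
Every $\omega$-regular property $\varphi$ has a density, namely
$r^\infty_\varphi=\mu(\varphi)$. If $d$ is a deciding word of $\varphi$, then
$|r_\varphi(n)-\mu(\varphi)|\le 2K_d/n$ for all $n\ge1$.
\end{theorem}
\begin{proof}
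Fix $0\le i<n$ and draw $u\in\Sigma^i$ and $v\in\Sigma^{n-i}$ independently and
uniformly. If both contain $d$, then by Lemma~\ref{lem:decide} the indicator of
$uv^\omega\in\varphi$ equals $\mu(\varphi\mid u)$. Both quantities always lie in
$[0,1]$, and the second has mean $\mu(\varphi)$. Hence
\[
  \bigl|\Pr[uv^\omega\in\varphi]-\mu(\varphi)\bigr|
  \le\varepsilon_d(i)+\varepsilon_d(n-i).
\]
Averaging over $i$ gives the bound. \qed
\end{proof}

The order $1/n$ cannot be improved in general: over $\{a,b\}$, the property
$\Sigma^*a^\omega$ has the density function $(1-2^{-n})/n$.

\begin{remark}
Regularity cannot be dropped~\cite[Theorem~2]{FT17}. Here is a short variant of
the example given there. Over $\{a,b\}$, let $\varphi$ consist of the ultimately
periodic words whose least eventual period lies in
$S=\bigcup_{k\ge1}[(2k)!,(2k+1)!)$. This period of $uv^\omega$ is $|v|$ unless
$v$ is a proper power, and at most a fraction $2^{1-j/2}$ of the words of length
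$j$ are proper powers. So $r_\varphi(n)=|S\cap\{1,\dots,n\}|/n+O(1/n)$, which has
limit inferior $0$ and limit superior $1$.
\end{remark}

\subsection{Computing the Density of $\omega$-Regular Properties}

Let $\mathcal A$ be an unambiguous parity automaton for $\varphi$, complete or
not. We delete its unreachable states. Every path can then be extended backwards
to $Q_0$, so unambiguity gives:
\begin{itemize}
\item[$(*)$] Two accepting paths with the same label are equal if they start in
the same state, or if both start in $Q_0$.
\end{itemize}
Number the states $1,\dots,N$ in order of nondecreasing color. The \emph{peak} of
an infinite path is the largest state that it visits infinitely often. The path
is accepting exactly if its peak has an even color. For a state $q$ we use four
kinds of paths.
\begin{itemize}
\item A \textbf{tail} is an infinite path from $q$ that uses only states $\le q$
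and visits $q$ infinitely often.
\item An \textbf{entry} is a possibly empty path from $Q_0$ to $q$ on which every
visit to $q$ other than the final one is followed, at some later point, by a
state $>q$.
\item A \textbf{loop} is a nonempty path from $q$ to $q$ whose inner states are
all $<q$.
\item An \textbf{approach} from $p\le q$ is a path from $p$ to $q$ on which all
states but the last are $<q$. The only approach from $q$ is the empty path.
\end{itemize}
Let $\psi_q$, $U_q$, $X_q$ and $V_{q,p}$ be the respective sets of labels. The
property $\psi_q=X_q^\omega$ is $\omega$-regular, and we put $z_q=\mu(\psi_q)$.

Call $q$ \emph{relevant} if it has an even color and a loop. The peak of every
accepting run is relevant. If $q$ is relevant, then appending a tail shows that
$(*)$ also holds for finite paths that end in $q$. Entries, loops, and approaches
from a given state are thus determined by their labels.

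Finally, let $M_q(w)$ be the $q\times q$ matrix whose $(p,p')$ entry counts the
paths from $p$ to $p'$ that have label $w$ and use only states $\le q$. Note that
$M_q(ww')=M_q(w)M_q(w')$. With the $q$-th unit row vector $e_q$ and the column
vector $h_q=(\wt{V_{q,p}})_{p\le q}$, put
\[
  H_q(w)=e_q\,M_q(w)\,h_q .
\]

\begin{lemma}\label{lem:split}
We have $\mu(\varphi)=\sum_{q\text{ relevant}}\wt{U_q}\,z_q$. Moreover, for every
relevant $q$, every $p\le q$ and every $w\in\Sigma^*$,
\[
  z_q=\wt{X_q}\,z_q,\qquad
  \wt{V_{q,p}}\,z_q\le1,\qquad
  \mu(\psi_q\mid w)=H_q(w)\,z_q .
\]
\end{lemma}
\begin{proof}
Let $q$ be relevant, and let $P$ be a set of finite paths to $q$, all from the
same state or all from $Q_0$. Suppose that no infinite path splits in two ways
into a member of $P$ followed by a tail. By $(*)$, the sets
$\mathrm{label}(\pi)\,\psi_q$ for $\pi\in P$ are then pairwise disjoint, so their
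union has measure $z_q\sum_{\pi\in P}|\Sigma|^{-|\pi|}$. We apply this four
times, naming in each case the only position at which a split is possible.

An entry followed by a tail is the same as a run with peak $q$. The split is at
the first visit to $q$ after which no state $>q$ occurs. Every word of $\varphi$
has exactly one accepting run, so summing over the peaks gives the formula for
$\mu(\varphi)$.

A loop followed by a tail is the same as a tail. The split is at the first return
to $q$. This gives $z_q=\wt{X_q}z_q$.

An approach from $p$ followed by a tail splits at its first visit to $q$. So
$\wt{V_{q,p}}z_q$ is the measure of a set, and is at most $1$.

Lastly, a tail whose label begins with $w$ is the same as a path from $q$ counted
by $M_q(w)$, followed by an approach, followed by a tail. The final tail starts
at the first visit to $q$ at or after position $|w|$. Hence
$\mu(\psi_q\cap w\Sigma^\omega)=|\Sigma|^{-|w|}H_q(w)\,z_q$. \qed
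\end{proof}

It remains to find the numbers $z_q$. This is the central step.

\begin{lemma}\label{lem:moment}
Let $q$ be relevant. If $\wt{X_q}\ne1$, then $z_q=0$. If $\wt{X_q}=1$, then
$z_q>0$, the vector $h_q$ is finite, and
\[
  m_q:=\lim_{n\to\infty}\E_n\bigl[H_q(w)^2\bigr]=\frac1{z_q}.
\]
\end{lemma}
\begin{proof}
The first claim follows from $z_q=\wt{X_q}z_q$. Now let $\wt{X_q}=1$, and let $d$
be a deciding word of $\psi_q$.

A word labels at most one path from $q$ to $q$, so it has at most one
factorization into words of $X_q$. Therefore
$\wt{X_q^*}=\sum_{k\ge0}\wt{X_q}^k=\infty>K_d$, and some $x\in X_q^*$ contains
$d$. Since $x^\omega\in\psi_q$, Lemma~\ref{lem:decide} gives
$\mu(\psi_q\mid x)=1$. So $z_q\ge|\Sigma|^{-|x|}>0$, and $h_q$ is finite by
Lemma~\ref{lem:split}.

The number $\mu(\psi_q\mid w)$ lies in $[0,1]$, and it equals its own square
unless $w$ avoids $d$. Its mean and its mean square over $\Sigma^n$ thus differ
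by at most $\varepsilon_d(n)$. By Lemma~\ref{lem:split} this says
\[
  \bigl|\,z_q-z_q^2\,\E_n[H_q(w)^2]\,\bigr|\le\varepsilon_d(n).
\]
Divide by $z_q^2$ and let $n\to\infty$. \qed
\end{proof}

The weights and the limits $m_q$ are evaluated by a standard computation with
generating functions.

\begin{lemma}\label{lem:eval}
Given a rational square matrix $B$ and rational vectors $\alpha,\beta$ such that
the sequence $s_n=\alpha B^n\beta$ is nonnegative and bounded, one can compute
$\sum_n s_n\in\mathbb Q\cup\{\infty\}$ in polynomial time. If the sequence
converges, then its limit is rational and computable in polynomial time.
\end{lemma}
\begin{proof}
The series $S(t)=\sum_n s_nt^n$ converges for $|t|<1$, and by Cramer's rule it is
the rational function $\alpha\,\mathrm{adj}(I-tB)\,\beta/\det(I-tB)$. The
numerator and the denominator can be found in polynomial time by interpolation,
because determinants of rational matrices are computable in polynomial
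time~\cite{Edm67}. By monotone convergence $\sum_n s_n=\lim_{t\uparrow1}S(t)$,
and by Abel's theorem $\lim_n s_n=\lim_{t\uparrow1}(1-t)S(t)$ if the left side
exists. To evaluate either limit, cancel common factors $1-t$ and substitute
$t=1$. A denominator that still vanishes means $\infty$. \qed
\end{proof}

\begin{theorem}\label{thm:comp}
If $\varphi$ is given by an unambiguous parity automaton, then
\[
  r^\infty_\varphi=\sum_{q\text{ relevant},\ \wt{X_q}=1}\frac{\wt{U_q}}{m_q},
\]
and this rational number can be computed exactly in polynomial time.
\end{theorem}
\begin{proof}
The formula combines Theorem~\ref{thm:conv} with Lemmas~\ref{lem:split}
and~\ref{lem:moment}. Its terms are finite, since their sum is at most $1$.

The relevant states are found by graph search. Let $q$ be one of them. Its
entries, its loops, and its approaches from $p$ are each the paths between given
sets of vertices in a multigraph with at most $2N$ vertices. For loops and
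approaches, keep the states $\le q$ and split $q$ into a source and a sink. For
entries, add a bit to the states that is set by every transition from $q$, is
cleared by every transition from a state $>q$, and is otherwise kept; the entries
are the paths from $Q_0\times\{0\}$ to $(q,0)$. These paths are determined by
their labels. So for each $W\in\{U_q,X_q,V_{q,p}\}$ we have
$|W\cap\Sigma^n|/|\Sigma|^n=\alpha B^n\beta$, where $B$ is the adjacency matrix
divided by $|\Sigma|$ and $\alpha,\beta$ are $0/1$ vectors.
Lemma~\ref{lem:eval} yields $\wt W$.

If $\wt{X_q}=1$, then $h_q$ is now a known rational vector of polynomial bit
size. The rule $(A\otimes A)(A'\otimes A')=AA'\otimes AA'$ for Kronecker products
gives
\[
  \E_n\bigl[H_q(w)^2\bigr]=(e_q\otimes e_q)
  \Bigl(\frac1{|\Sigma|}\sum_{a\in\Sigma}M_q(a)\otimes M_q(a)\Bigr)^{\!n}
  (h_q\otimes h_q).
\]
The matrix has dimension at most $N^2$, and the sequence converges by
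Lemma~\ref{lem:moment}. Lemma~\ref{lem:eval} yields its limit $m_q$. \qed
\end{proof}

For example, in the automaton~\eqref{eq:example} only state $3$ is relevant. Its
only entry is the empty path, $X_3=ab^*$ has weight $1$, and $h_3=(0,1,1)^\top$.
We have $H_3(w)=2$ if $w$ starts with $a$, and $H_3(w)=0$ if $w$ starts with $b$.
So $m_3=\frac12\cdot4=2$, and the formula returns the correct density $\frac12$.

\section{Density of LTL Properties}

The other upper bounds of~\cite{FT17} for computing the density follow, as they
do there, from two standard translations. A formula of linear-time temporal logic
(LTL), read over the valuations of its atomic propositions, can be translated in
exponential time into an equivalent unambiguous B\"uchi automaton
(\cite{VW86}; see~\cite[Sect.~1]{BKKMW}). A nondeterministic B\"uchi automaton
can be translated in exponential time into an equivalent deterministic parity
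automaton~\cite{Pit07}. B\"uchi automata are parity automata with colors $1$ and
$2$, and deterministic automata are unambiguous, so Theorem~\ref{thm:comp}
applies in both cases.

\begin{corollary}
The density can be computed in polynomial time from a deterministic parity
automaton, and in exponential time from an LTL formula or a nondeterministic
B\"uchi automaton.
\end{corollary}

\section{Discussion}

Deciding words did three jobs in the proof. They tied random lassos to random
infinite words, they showed that loops of total weight $1$ carry positive
probability, and they turned a second moment into a first moment. They may be
long, but the algorithm does not compute them: their length enters only the
speed of convergence, and the limits are evaluated exactly.

The gain is in the simplicity of the proof. Because it works on pairs of states,
our algorithm does not improve on the running time of~\cite{KW19}. We have
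treated only the uniform measure, and we have not revisited the completeness
results that~\cite{FT17} states for the qualitative problems $r^\infty_\varphi>0$
and $r^\infty_\varphi<1$. A natural next question is whether the second moment
can be evaluated without forming the Kronecker square.

\end{document}
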